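\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Recst}{\mathsf{Recst}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\bk}{\mathbf{k}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Secret Sharing with Binary Shares: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang proved that, for all constants $0\le\tau<\rho\le1$ and all large $N$, a secret can be shared explicitly among $N$ players, one bit each, so that $\tau N$ shares leak negligible information and any fixed set of $\rho N$ shares recovers the secret with negligible error. They obtain the optimal secret length $(\rho-\tau-o(1))N$ against non-adaptive adversaries, and a second scheme of linear secret length against adaptive ones. Their proof rests on Trevisan's extractor, Bourgain's affine extractor, an adaptation of the Guruswami--Smith stochastic codes, and the wiretap channel converse.

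We give a short proof that needs only linear algebra, the Hoeffding--Azuma inequality and unique decoding of Reed--Solomon codes. One scheme serves both kinds of adversary, so the adaptive secret length also becomes $(\rho-\tau-o(1))N$. Both errors are $\exp(-\Omega(N/\log^3N))$, and the running time is polynomial in $N$, with an exponent that depends on $\rho-\tau$. Optimality follows from a counting argument.
\end{abstract}

\section{Introduction}

A secret sharing scheme \cite{Blakley,Shamir} splits a secret into $N$ shares so that small coalitions of players learn nothing and large ones can recover it. In a \emph{ramp} scheme, ``small'' means at most $\tau N$ players and ``large'' means at least $\rho N$. If privacy and reconstruction are perfect, a small relative gap $\rho-\tau$ forces a large share alphabet \cite{CCX,BGK}. In particular, one-bit shares cannot give an arbitrarily small gap.

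Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang \cite{LCGSW} showed that this obstacle disappears when negligible errors are allowed. One-bit shares then support every pair of constants $\tau<\rho$, with a secret of length linear in $N$. Once privacy is statistical, it matters whether the adversary names its coalition in advance (\emph{non-adaptive}) or picks each player after seeing the earlier shares (\emph{adaptive}). They treat the two cases with two constructions, each assembled from deep results in pseudorandomness and coding.

We ask: \emph{can their theorem be proved from first principles, with a single construction?} We show that it can.

\subsection{Related work}

The schemes of \cite{LCGSW} follow the approach of \cite{CDS}: invert a randomness extractor, then encode the preimage. The non-adaptive scheme uses Trevisan's extractor \cite{Trevisan,RRV}, and the adaptive one uses Bourgain's affine extractor \cite{Bourgain}. Both need a capacity-achieving stochastic erasure code, obtained by replacing two of the six components in a construction of Guruswami and Smith \cite{GS}. The upper bound on the secret length is deduced from the wiretap channel converse \cite{Wyner,CK}.

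Improving the adaptive rate is posed as an open question in \cite{LCGSW}. The same authors later raised it, without reaching $\rho-\tau$, by using an affine extractor to produce the seed of a seeded extractor \cite{LCGSW2}. Recent low-error affine extractors output almost all the entropy of the source \cite{LowError}. They may give another route to the optimal adaptive rate, which we have not pursued. Our aim is to do without the extractors and the stochastic erasure code altogether.

Two earlier constructions are closest to ours. From Guruswami and Smith \cite{GS} we take the overall layout: a payload is scrambled with a short key, as in \cite{Lipton,Smith}, and a Reed--Solomon encoding of the key is placed in a few random blocks of logarithmic length. From Cheng, Ishai and Li \cite{CIL} we take the idea of permuting the shares at random and secret sharing the description of the permutation. Their binary schemes aim at reconstruction in $\mathrm{AC}^0$ from the full set of shares.

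The smaller ingredients are also classical. They are coset coding with random linear codes \cite{OW,CCGHV}, Toeplitz hashing \cite{MNT}, error correction of Shamir shares \cite{MS}, the reduction of a random code ensemble to a few of its members \cite{Ahlswede}, and the transcript-by-transcript comparison of two experiments \cite{Patarin}.

\subsection{Our contributions}

We prove the main theorem of \cite{LCGSW} (their Theorem~1) in the following stronger form.

\begin{theorem}[summary of Lemma~\ref{lem:upper} and Theorem~\ref{thm:scheme}]\label{thm:main}
Fix constants $0\le\tau<\rho\le1$. For all large enough $N$ there is an explicit scheme with $N$ one-bit shares and secret length
\[
\ell=(\rho-\tau)N-O\big(N/\sqrt{\log N}\big)
\]
that is private against adaptive (hence also non-adaptive) adversaries reading at most $\tau N$ shares, and reconstructs from any fixed set of at least $\rho N$ shares. Both errors are $\exp(-\Omega(N/\log^3N))$. The scheme is constructed and run in time polynomial in $N$. The exponent of the polynomial and the implied constants depend on $\tau$ and $\rho$.

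Conversely, every scheme with these thresholds whose two errors sum to at most $1/2$ has $\ell\le(\rho-\tau)N+3$, even if it is private only against non-adaptive adversaries.
\end{theorem}

The proof quotes two textbook facts, Lemmas~\ref{lem:hoeffding} and~\ref{lem:rs}, and proves everything else.

\subsection{Our approach and techniques}

We arrange the players in an array with $\Theta(\log N)$ rows. The rows carry the secret, and a few columns carry a key.

Each row encodes a piece of the secret, together with a random pad, using one random Toeplitz matrix. Each column is then rotated by a random amount. The rotations spread any fixed coalition evenly over the original rows, so a rank computation gives both privacy and reconstruction at rate $\rho-\tau-o(1)$. The matrix and the rotations form a key of only $O(N\log\log N/\log N)$ bits.

It remains to deliver this key to large coalitions while keeping it from small ones. We split it with Shamir's scheme and write the Shamir shares over a random $o(1)$ fraction of the columns. The difficulty is that a coalition may hold very different parts of different columns. Our remedy is to give each overwritten column its own \emph{random threshold}. Below its threshold the column looks uniform, just as an ordinary column does. Above its threshold it can be recognized and decoded. A coalition holding a fraction $\beta$ of an overwritten column therefore obtains its Shamir share with probability about $\beta$. This is linear in $\beta$, so only the total size of the coalition matters.

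Adaptivity does not help. An adversary cannot tell that a column was overwritten until it has paid to reach the threshold. We make this precise by viewing its reads as a bounded number of guesses, each of which is unlikely to be right.

\subsection{Organization of the paper}

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:model} gives the model and the upper bound. Section~\ref{sec:scheme} contains the scheme and its analysis, and Section~\ref{sec:conclusion} lists its limitations.

\section{Preliminaries and definitions}\label{sec:pre}

Logarithms are to base $2$. We write $x_B$ for the restriction of $x$ to the index set $B$, and $\|$ for concatenation. The statistical distance of two random variables is
\[
\SD(X;Y)=\sum_x\max\{0,\ \Pr[Y=x]-\Pr[X=x]\}.
\]

\begin{lemma}[\cite{Hoeffding,Azuma}]\label{lem:hoeffding}
Let $Z_1,\dots,Z_M$ be random variables in $[-1,1]$ with $\mathbb{E}[Z_i\mid Z_1,\dots,Z_{i-1}]\le\mu_i$ for real numbers $\mu_i$. Then $\Pr[\sum_iZ_i\ge\sum_i\mu_i+\lambda]\le\exp(-\lambda^2/(2M))$ for every $\lambda>0$.
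\end{lemma}

Lower tails of independent sums follow by changing signs.

\begin{lemma}[\cite{WB}]\label{lem:rs}
Let $f$ be a polynomial of degree less than $\Delta$ over a finite field. Given $\Delta$ and claimed values of $f$ at distinct points, one can find $f$ in polynomial time, provided that the correct claims outnumber the wrong ones by at least $\Delta$.
\end{lemma}

All our binary encodings have the form $G(u\|v)$, where $G$ is a matrix, $u$ is a message and $v$ is a uniformly random pad.

\begin{definition}
Let $G\in\FF_2^{n\times(a+p)}$, with message length $a$ and pad length $p$, and let $B$ be a set of its rows. We say that $G$ \emph{hides on} $B$ if the rows in $B$, restricted to the last $p$ columns, are linearly independent. We say that $G$ \emph{reveals on} $B$ if the rows in $B$ have rank $a+p$.
\end{definition}

If $G$ hides on $B$, then $G(u\|v)_B$ is uniform for every $u$. If $G$ reveals on $B$, then Gaussian elimination recovers $(u,v)$ from $G(u\|v)_B$. Hiding holds on the empty set and passes to subsets.

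A \emph{random Toeplitz matrix} has entries $G_{ij}=g_{i-j}$ for independent uniform bits $g_i$. It takes fewer than $n+a+p$ bits to describe.

\begin{lemma}\label{lem:toeplitz}
For a fixed set $B$, a random Toeplitz matrix fails to hide on $B$ with probability at most $2^{|B|-p}$, and fails to reveal on $B$ with probability at most $2^{a+p-|B|}$.
\end{lemma}

\begin{proof}
Let $x\ne0$ have its first nonzero entry at $j$. The bit $g_{i-j}$ occurs in $(Gx)_i$ and in no earlier coordinate, so $Gx$ is uniform. Thus $(Gx)_B=0$ with probability $2^{-|B|}$, and a union bound over $x$ gives the second claim. The transpose $H$ of the last $p$ columns is also a random Toeplitz matrix. So $Hy=0$ with probability $2^{-p}$ for each nonzero $y$ supported on $B$, and a union bound over $y$ gives the first claim.
\end{proof}

\section{Binary secret sharing schemes}\label{sec:model}

We use the model of \cite{LCGSW}.

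\begin{definition}
An \emph{$(\eps,\delta)$-secret sharing scheme with relative thresholds $(\tau,\rho)$} consists of a randomized map $\Share\colon\zo^\ell\to\zo^N$ and a deterministic map $\Recst$ with the following properties.
\begin{itemize}
\item \emph{Reconstruction.} For every secret $s$ and every $R\subseteq[N]$ with $|R|\ge\rho N$, we have $\Recst(R,\Share(s)_R)=s$ with probability at least $1-\delta$.
\item \emph{Privacy.} For any two secrets $s,s'$ and any adversary reading at most $\tau N$ shares, its views of $\Share(s)$ and of $\Share(s')$ are within statistical distance $\eps$.
\end{itemize}
The scheme is \emph{non-adaptive} if privacy is required only when the positions are fixed in advance. It is \emph{adaptive} if each position may depend on the shares already read. The \emph{capacity} is the supremum of the limiting rates $\ell/N$ of polynomial-time families with $\eps,\delta=N^{-\omega(1)}$.
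\end{definition}

\begin{lemma}\label{lem:upper}
Every non-adaptive scheme with $\eps+\delta\le1/2$ has $\ell\le(\rho-\tau)N+3$.
\end{lemma}

\begin{proof}
Choose $A\subseteq R$ with $|A|=\lfloor\tau N\rfloor$ and $|R|=\lceil\rho N\rceil$. For $x\in\zo^A$, let $\Lambda(x)$ be the set of secrets that $\Recst$ outputs on the $2^{|R|-|A|}$ extensions of $x$ to $R$. Every secret $s$ lies in $\Lambda(\Share(s)_A)$ with probability at least $1-\delta$. By privacy, it lies in $\Lambda(\Share(0^\ell)_A)$ with probability at least $1-\delta-\eps\ge1/2$. Summing over $s$ gives
\[
2^{\ell-1}\le\mathbb{E}\,|\Lambda(\Share(0^\ell)_A)|\le2^{|R|-|A|}\le2^{(\rho-\tau)N+2}.\qedhere
\]
\end{proof}

\section{Secret sharing against adaptive adversaries}\label{sec:scheme}

Fix $0\le\tau<\rho\le1$, and let $N$ be sufficiently large. Let $\theta$ be the largest number of the form $2^{-i}$ with $10\theta<\rho-\tau$. Let $L$ be the least power of two with $L^2\ge\log N$. Put
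\[
K=4/\theta^2,\qquad b=L^2,\qquad m=2Kb,\qquad n=\lfloor N/m\rfloor,\qquad w=Kn/L.
\]
Thus $K$ is a constant, $\theta K$ is a positive integer, $L>K$, and $\log N\le b<4\log N$. The number $w=\Theta(n/\sqrt{\log N})$ will be the expected number of overwritten columns, and it also serves as our unit of slack. Call a probability \emph{tiny} if it is $\exp(-\Omega(N/\log^3N))$. Both $2^{-w}$ and $\exp(-\Omega(w^2/n))$ are tiny, as is a sum of polynomially many probabilities with a common tiny bound.

We identify $mn$ of the players with the cells of the array $\ZZ_m\times[n]$. The others, fewer than $m$, receive the bit $0$ and are ignored. An adversary then reads at most $(\tau n+1)m$ cells, and a reconstructing set holds at least $(\rho n-1)m$ cells. For a set $D$ of cells, $D_j\subseteq\ZZ_m$ denotes its part in column $j$.

\paragraph{The rows.}
Put $p=\lceil\tau n+3w\rceil$ and $a=\lfloor\rho n-5w\rfloor-p$. A secret is a tuple $s=(s_i)_{i\in\ZZ_m}$ with $s_i\in\FF_2^a$. A \emph{key} $z=(T,\sigma)$ consists of a random Toeplitz matrix $T\in\FF_2^{n\times(a+p)}$ and independent uniform shifts $\sigma_1,\dots,\sigma_n\in\ZZ_m$. The \emph{payload} is the array $P$ given by
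\begin{equation}\label{eq:payload}
P(i+\sigma_j,\,j)=T(s_i\|v_i)_j\qquad(i\in\ZZ_m,\ j\in[n]),
\end{equation}
where the pads $v_i\in\FF_2^p$ are independent and uniform.

A set $D$ of cells holds the coordinates $D^{(i)}=\{j:(i+\sigma_j,j)\in D\}$ of the $i$th codeword. Say that $z$ \emph{hides} (\emph{reveals}) on $D$ if $T$ hides (reveals) on every $D^{(i)}$. Given a key that hides on $D$, the string $P_D$ is uniform. Given a key that reveals on $D$, the secret can be computed from $P_D$.

\begin{lemma}\label{lem:rows}
Fix a set $D$ of cells. If $|D|\le(\tau n+w)m$, then $z$ hides on $D$ except with tiny probability. If $|D|\ge(\rho n-3w)m$, then $z$ reveals on $D$ except with tiny probability.
\end{lemma}

\begin{proof}
Each $|D^{(i)}|$ is a sum of $n$ independent indicators and has mean $|D|/m$. By Lemma~\ref{lem:hoeffding}, all $m$ of these sums are within $w$ of the mean except with tiny probability. Then $|D^{(i)}|\le p-w$ in the first case, and $|D^{(i)}|\ge a+p+w$ in the second. Since $T$ is independent of $\sigma$, Lemma~\ref{lem:toeplitz} bounds the failure probability for each $i$ by $2^{-w}$.
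\end{proof}

\paragraph{The columns.}
Each column will have a \emph{mode} $k\in[L]$. The modes $k>K$ are \emph{plain} and leave the column alone. A mode $k\le K$ uses a matrix $G_k\in\FF_2^{m\times(b+2kb)}$ with message length $b$ and pad length $2kb=km/K$, so its threshold is about a fraction $k/K$ of the column. For $B\subseteq\ZZ_m$, call a mode $k\le K$
\begin{itemize}
\item \emph{exposed on} $B$ if $G_k$ does not hide on $B$;
\item \emph{readable on} $B$ if $G_k$ reveals on $B$ and $2(k+1)b\le|B|$.
\end{itemize}
A readable mode is exposed, because its pad is shorter than $|B|$. Plain modes are never exposed or readable.

\begin{lemma}\label{lem:columns}
One can find $G_1,\dots,G_K$ deterministically in time $N^{O(K^2)}$ such that for every $B\subseteq\ZZ_m$, with $\beta=|B|/m$, at least $(\beta-2\theta)K$ modes are readable on $B$ and at most $(\beta+2\theta)K$ modes are exposed on $B$.
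\end{lemma}

\begin{proof}
Take independent random Toeplitz matrices and fix $B$. Call $k\in[K]$ \emph{faulty} if either $k\le(\beta-\theta)K$ and $k$ is not readable, or $k\ge(\beta+\theta)K$ and $k$ is exposed. In the first range the condition $2(k+1)b\le|B|$ holds, since $\theta K\ge1$. So by Lemma~\ref{lem:toeplitz} each $k$ is faulty with probability at most $2^{b-\theta m}\le2^{-\theta m/2}$. The probability that at least $\theta K$ modes are faulty is at most $2^K2^{-\theta^2Km/2}=2^{K-2m}$.

There are $2^m$ sets $B$, and $2^{K-m}<1$. Hence some choice of matrices has at most $\theta K-1$ faulty modes for every $B$, which gives both counts. Each matrix is described by at most $3m$ bits, so trying all choices against all sets takes time $2^{O(Km)}=N^{O(K^2)}$.
\end{proof}

\paragraph{The scheme.}
Fix these matrices. Identify $\zo^b$ with the field $\FF_{2^b}$, and $[n]$ with $n$ distinct field elements. A key together with a subset of $[n]$ takes at most $n(3+\log m)$ bits, so the pair can be written as
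\[
\kappa=\lceil n(3+\log m)/b\rceil=O(n\log\log N/\log N)=o(w)
\]
field elements. Put $d=\lceil(\tau+3\theta)w\rceil$.

\begin{theorem}\label{thm:scheme}
For fixed $0\le\tau<\rho\le1$ and large enough $N$, the following polynomial-time algorithms form an adaptive $(\eps,\delta)$-secret sharing scheme with relative thresholds $(\tau,\rho)$, where $\eps$ and $\delta$ are tiny and $\ell=(\rho-\tau)N-O(N/\sqrt{\log N})$.

\medskip\noindent$\Share(s)$:
\begin{enumerate}
\item Draw a key $z$ and form the payload $P$ by \eqref{eq:payload}.
\item Draw modes $\bk=(k_1,\dots,k_n)\in[L]^n$ uniformly, and let $S=\{j:k_j\le K\}$.
\item Draw $f\in\FF_{2^b}[x]$ of degree less than $d+\kappa$ whose lowest $d$ coefficients are independent and uniform, and whose other $\kappa$ coefficients spell out $(z,S)$.
\item For each $j\in S$, overwrite column $j$ of $P$ with $G_{k_j}(f(j)\|v'_j)$, using a fresh uniform pad $v'_j$. Output the resulting array $X$.
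\end{enumerate}
$\Recst(R,X_R)$, which outputs $\bot$ if step 2 or 3 fails:
\begin{enumerate}
\item For each column $j$, look for the \emph{least} mode $k$ that is readable on $R_j$ and \emph{fits}, meaning that the bits received from the column equal $G_k(u\|v)_{R_j}$ for some $u,v$. If there is one, claim that $f(j)=u$.
\item Recover $f$ from the claims by Lemma~\ref{lem:rs}, and read off $(z,S)$.
\item Discard the columns in $S$, and solve \eqref{eq:payload} for $s$ on the remaining cells of $R$.
\end{enumerate}
\end{theorem}

We prove reconstruction and privacy in two propositions.

\begin{prop}\label{prop:rec}
For every secret $s$ and every set $R$ of at least $(\rho n-1)m$ cells, $\Recst$ returns $s$ except with tiny probability.
\end{prop}

\begin{proof}
Give column $j$ the \emph{score} $+1$ if $k_j$ is readable on $R_j$, the score $-1$ if $k_j$ is exposed but not readable on $R_j$, and the score $0$ otherwise. The scores are independent. By Lemma~\ref{lem:columns}, the score of column $j$ has mean at least
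\[
\frac{2(\beta_j-2\theta)K-(\beta_j+2\theta)K}{L}=(\beta_j-6\theta)\frac KL,\qquad\text{where }\beta_j=|R_j|/m.
\]
These means sum to at least $(\rho-6\theta)w-1$. By Lemma~\ref{lem:hoeffding}, the total score is at least $(\rho-7\theta)w-1$ except with tiny probability.

Call a column \emph{fooled} if its score is $+1$ or $0$ and step~1 selects a mode other than $k_j$. A column that is not fooled makes a correct claim if its score is $+1$, and makes no claim if its score is $0$. Therefore
\begin{equation}\label{eq:margin}
\#\text{correct claims}-\#\text{wrong claims}\ \ge\ \text{total score}-2\cdot\#\text{fooled columns}.
\end{equation}

To bound the number of fooled columns, fix a set $J$ of $c=\lceil w/b\rceil$ columns. The matrix $T$ hides on $J$ except with probability $2^{c-p}$. Condition on any $(z,\bk,f)$ for which it does. The columns of $P$ in $J$ are then jointly uniform, so the columns of $X$ in $J$ are independent. Consider $j\in J$.
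\begin{itemize}
\item If its score is $+1$, the received bits are uniform on a set of size $2^h$ with $h=2k_jb$. The true mode fits, so the column is fooled only if some $k<k_j$ fits.
\item If its score is $0$, the received bits are uniform on a set of size $2^h$ with $h=|R_j|$. The column is fooled only if some readable $k$ fits.
\end{itemize}
In both cases a mode $k$ with $2(k+1)b\le h$ must fit. Mode $k$ fits at most $2^{(2k+1)b}$ strings, so these modes together fit at most $2\cdot2^{h-b}$ strings. Hence the column is fooled with probability at most $2^{1-b}\le2/N$. By a union bound over $J$, the probability that at least $c$ columns are fooled is at most
\[
n^c\big(2^{c-p}+(2/N)^c\big)\le2^{bc-p}+(2/m)^c\le2^{b-2w}+2^{-c}.
\]
This is tiny, since $c=\Theta(N/\log^{5/2}N)$.

As $c=o(w)$, the right side of \eqref{eq:margin} is at least $(\rho-7\theta-o(1))w$ except with tiny probability. This exceeds $d+\kappa=(\tau+3\theta+o(1))w$, because $10\theta<\rho-\tau$. So step~2 recovers $(z,S)$.

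Finally, $|S|$ has mean $w$, and $|S|\le2w$ except with tiny probability. In that case at least $(\rho n-3w)m$ cells of $R$ remain in step~3. They form a set that is independent of $z$ and on which $X=P$. By Lemma~\ref{lem:rows}, step~3 returns $s$ except with tiny probability.
\end{proof}

For privacy we compare $X$ with an \emph{ideal} array $Y$ that does not depend on the secret. Draw $z$ and $\bk$ as before. Column $j$ of $Y$ is uniform if $k_j$ is plain, and otherwise equals $G_{k_j}(u_j\|v'_j)$ for fresh uniform $u_j$ and $v'_j$. The columns, each taken with its mode, are independent of one another and of $z$.

\begin{prop}\label{prop:priv}
For every secret $s$ and every adaptive adversary reading at most $(\tau n+1)m$ cells, the statistical distance between its views of $X=\Share(s)$ and of $Y$ is tiny.
\end{prop}

\begin{proof}
For a set $A$ of cells, call column $j$ \emph{exposed} if $k_j$ is exposed on $A_j$. Call $(z,\bk)$ \emph{safe for} $A$ if $z$ hides on $A$ and at most $d$ columns are exposed.

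Conditioned on any $(z,\bk)$ that is safe for $A$, the strings $X_A$ and $Y_A$ have the same distribution. Indeed, $P$, $f$ and the pads $v'_j$ are then independent. The cells of $A$ in plain columns are uniform because $z$ hides on $A$. Those in each other unexposed column are made uniform by its pad. The exposed columns encode at most $d$ values of $f$, and these are independent and uniform because the lowest $d$ coefficients of $f$ are.

By averaging over its coins, we may assume that the adversary is deterministic and reads one new cell at a time. A view is then described by the set $A$ of cells read and their values $x$. An array produces this view exactly when its restriction to $A$ is $x$. For every view,
\[
\Pr[X_A=x]\ \ge\ \Pr[X_A=x,\ (z,\bk)\text{ safe for }A]\ =\ \Pr[Y_A=x,\ (z,\bk)\text{ safe for }A].
\]
Summing over views, the statistical distance is at most the probability, in the ideal experiment, that $(z,\bk)$ is unsafe for the set $A^*$ that the adversary reads from $Y$. Since $A^*$ is independent of $z$, Lemma~\ref{lem:rows} shows that $z$ hides on $A^*$ except with tiny probability. It remains to count the exposed columns.

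Let a referee watch the ideal experiment. Suppose the adversary asks for a cell that enlarges its part of column $j$ from $B$ to $B'$. Before the bit is delivered, the referee goes in increasing order through the modes $k$ that are exposed on $B'$ but not on $B$, and \emph{tests} whether $k_j=k$. Each mode exposed on $A^*_j$ is tested exactly once in column $j$, and no other mode is. So the number of successful tests equals the number of exposed columns. By Lemma~\ref{lem:columns}, the number of tests is at most
\[
\sum_j\big(|A_j^*|/m+2\theta\big)K\ \le\ M:=\big\lceil\big((\tau+2\theta)n+1\big)K\big\rceil.
\]

We claim that, given all earlier bits and test results, a test of $k_j=k$ succeeds with probability at most $1/(L-K)$. This history is an intersection of events, one for each column, and the columns are independent. So only the event for column $j$ matters. If it includes a successful test, the new test fails. Otherwise it prescribes the bits on $B$ and excludes some modes in $[K]\setminus\{k\}$. Since $k$ is not exposed on $B$, this event has probability $2^{-|B|}$ under mode $k$, just as it has under each of the $L-K$ plain modes. All modes are equally likely a priori, and the claim follows.

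Append failing tests so that there are exactly $M=O(n)$ tests. We have $M/(L-K)=(\tau+2\theta+o(1))w$ and $d\ge(\tau+3\theta)w$. By Lemma~\ref{lem:hoeffding}, more than $d$ tests succeed with probability $\exp(-\Omega(w^2/n))$, which is tiny.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Proposition~\ref{prop:rec} gives reconstruction. Proposition~\ref{prop:priv} and the triangle inequality give privacy, since $Y$ does not depend on the secret. The secret length is
\[
\ell=ma=(\rho-\tau)mn-O(mw)=(\rho-\tau)N-O\big(N/\sqrt{\log N}\big).
\]
The matrices $G_k$ come from Lemma~\ref{lem:columns}, and a description of $\FF_{2^b}$ is found by exhaustive search, as $2^b\le N^4$. The rest is linear algebra, polynomial evaluation and one use of Lemma~\ref{lem:rs}. Since $m$ and $L$ are powers of two, all random choices can be made exactly with fair coins.
\end{proof}

Together with Lemma~\ref{lem:upper}, this proves Theorem~\ref{thm:main} and determines both capacities.

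\begin{corollary}
For all constants $0\le\tau<\rho\le1$, the adaptive and the non-adaptive capacity of binary secret sharing both equal $\rho-\tau$, and one explicit family achieves both.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We proved the theorem of \cite{LCGSW} with one elementary scheme, which has the optimal rate against adaptive adversaries as well. The result is asymptotic, and the constants are poor. We need $\log N$ to be large compared with $(\rho-\tau)^{-4}$, and the one-time search in Lemma~\ref{lem:columns} takes time $N^{O((\rho-\tau)^{-4})}$. An algebraic choice of the matrices $G_k$ would remove that search. Also, our privacy error is negligible, as the theorem requires, but it is not $2^{-\Omega(N)}$, which the adaptive construction of \cite{LCGSW} attains at its lower rate. We do not know whether a comparably simple scheme achieves that error at the optimal rate.

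\end{document}
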